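# Time Binning of Pumped Branching: Exact Solution and the Range of Correct Bin Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neuronal avalanches are extracted from spike recordings with a time bin, and their exponents change with the bin. This article solves the binning procedure for the subcritical, binary pumped branching process without spatial structure, when each spike is recorded independently with an arbitrary probability. The recorded inter-spike intervals are shown to be independent exponential variables given a hidden nearest-neighbour random walk. This gives the avalanche size distribution exactly. It also gives upper and lower tail bounds that match up to constants at every size, uniformly over all parameters for which the drive and a dimensionless inverse bin size stay bounded.

These bounds decide which bins are correct. Let the ratio $u$ of pumping to branching stay below a constant smaller than one, and let the recorded process approach criticality. Below the cutoff, binned and true avalanches have the same size tail up to constant factors if and only if the bin lies, in order of magnitude, between $\Delta_*$ and $\Delta_*/u$. Here $\Delta_*^{-2}$ is the initial downward slope of the spike-triggered firing rate, so it can be measured without knowing the sampling probability. At fixed drive, the mean inter-spike interval falls outside this range.

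## I. Introduction

Evidence for criticality in neuronal circuits rests largely on avalanches, which are obtained by grouping spikes with a time bin $\Delta$ [1]. The usual choice is the mean inter-spike interval $\langle\mathrm{ISI}\rangle$. The resulting exponents depend on the bin and on the number of recorded neurons [1,2]. Spike recordings give a size–duration exponent near 1.3 instead of the branching value 2 [3]. Subsampled critical models show the same shift in simulations [4], and enlarging the bin can reverse it [5].

Pausch [6] studied these effects in the pumped branching process, where true avalanches and spikes are both defined in continuous time. His simulations indicate that $\Delta=\langle\mathrm{ISI}\rangle$ distorts the avalanches and that the mean lifetime of a particle is a better bin. Neither the law of the binned avalanches nor the set of acceptable bins was derived.

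Analytical results exist in separate limits. For true avalanches, pumping shifts the critical exponents continuously [7,8]. For Poisson spiking with a frozen random rate, binning produces approximate power laws by mixing geometric distributions [9–11]. Closest to the present problem, Notarmuzi et al. [12] used simulations and scaling arguments for Hawkes processes. They found two percolation transitions in the bin size and a crossover between percolation and branching exponents.

The present article treats all scales together, for the model of [6] with independent subsampling.

1. For all parameter values, the interval sequence is represented by a hidden random walk, and the binned size distribution is found exactly, Sec. II.
2. When two dimensionless parameters are bounded, one explicit formula gives the size tail up to constants. It covers three scaling regimes, the merging of avalanches by large bins, and the cutoff, Sec. III A.
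3. For bins up to $\Delta_*$, drive bounded away from zero and sizes below the cutoff, the duration tail is also determined. An avalanche needs about $t$ bins to reach a size of order $t\log(2+t)+(\Delta/\Delta_*)^2t^2$, Sec. III B.
4. For $u\le u_0<1$ near criticality, a necessary and sufficient condition is found for a bin to reproduce the true size tail up to constant factors, Sec. III C.

The representation is related to the theorem of Clifford and Wei [13] that the death times of this process form a Cox process, and to explicit filters for that Cox process [14]. Its derivation uses an eigenfunction expansion in the tradition of Karlin and McGregor [15].

Consequences for data analysis are discussed in Sec. IV, and Sec. V concludes. The longer proofs are in the appendices.

## II. Recorded pumped branching

### A. Model

The particle number $N(t)$ increases by one at rate $\gamma+bN$ and decreases by one at rate $dN$. Here $\gamma,b>0$ and $r=d-b>0$. In the notation of [6], $b=sp_2$ and $d=sp_0$. The process is in its steady state, where
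$$\mathbb E[z^N]=\Big(\frac{r}{d-bz}\Big)^{u},\qquad u=\frac\gamma b .$$
Each creation is a spike, and each spike is recorded independently with probability $\alpha\in(0,1]$. Define
$$\kappa=\alpha bd,\qquad \Delta_*=\kappa^{-1/2},\qquad n_*=\frac{\kappa}{r^2},$$
$$\sigma=\sqrt{r^2+4\kappa},\qquad b_*=\frac{\sigma-r}2,\qquad d_*=\frac{\sigma+r}2 .$$
The recorded firing rate is $\lambda=1/\langle\mathrm{ISI}\rangle=u\kappa/r$. The recorded process approaches criticality when $n_*\to\infty$.

A *true avalanche* is an excursion of $N$ from zero. A *binned avalanche* is obtained by attaching a bin of length $\Delta$ to each recorded spike, as in [6]. It is therefore a maximal run of recorded spikes separated by intervals of at most $\Delta$.

Let $(T_i)$ be the stationary sequence of recorded intervals, seen from a typical spike. Conditionally on $T_0>\Delta$, the size and duration of a typical binned avalanche are
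$$S=\min\{i\ge1:T_i>\Delta\},\qquad L=\Delta+T_1+\dots+T_{S-1}.$$

### B. Spike statistics

Put $H_j=ub_*+\sigma j$ and $\theta=(b_*/d_*)^2$. Let $\Pi$ be the transition matrix on $\{0,1,\dots\}$ that moves $j$ up by one, down by one, or not at all, with probabilities
$$p_j^+=\frac{b_*^2(j+u)}{\sigma H_j},\qquad p_j^-=\frac{d_*^2\,j}{\sigma H_j},\qquad p_j^0=\frac{\kappa(2j+u)}{\sigma H_j}.\tag{1}$$
It satisfies detailed balance with respect to
$$\pi_j=\frac{\mu_jH_j}{\lambda},\qquad \mu_j=(1-\theta)^u\,\frac{\Gamma(u+j)}{j!\,\Gamma(u)}\,\theta^j .$$

**Theorem 1.** *Let $(J_i)$ be the stationary Markov chain with transition matrix $\Pi$, and let $(\xi_i)$ be standard exponential variables, independent of each other and of the chain. Then $(T_i)$ has the same law as $(\xi_i/H_{J_i})$.*

*Proof.* Let $\rho_t(n)$ be the joint density of a prescribed record up to time $t$ and the event $N(t)=n$. Consider the transform
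$$\Psi_t(v)=\sum_n\rho_t(n)(1+\alpha bv)^{-n-u}.$$
A recorded spike replaces $\rho(n)$ by $\alpha b(u+n-1)\rho(n-1)$, so it acts on $\Psi$ as $\mathcal B=-\partial_v$. The master equation of $N$ transforms into
$$\partial_t\Psi=-(rv+\kappa v^2)\,\partial_v\Psi-u\kappa v\,\Psi .\tag{2}$$
Subtracting $\mathcal B$ gives the generator between recorded spikes,
$$\mathcal A=(1-d_*v)(1+b_*v)\,\partial_v-u\kappa v .$$
Its characteristics stay in $[0,1/d_*]$, so $\partial_t\Psi=\mathcal A\Psi$ has a unique solution on that interval.

Set $e_j(v)=(1-d_*v)^j(1+b_*v)^{-j-u}$. Differentiation gives
$$\mathcal Ae_j=-H_je_j,\qquad \mathcal Be_j=H_j\sum_k\Pi_{jk}e_k,\qquad e_j(0)=1.\tag{3}$$
The second identity uses $b_*(1-d_*v)+d_*(1+b_*v)=\sigma$.

By the binomial series, the steady state has transform $(1+\kappa v/r)^{-u}=\sum_j\mu_je_j$. The coefficients decay exponentially, so the operators can be applied term by term. Just after a typical recorded spike, the transform is $\lambda^{-1}\mathcal B\sum_j\mu_je_j=\sum_j\pi_je_j$. The density of the next $k$ intervals is therefore
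$$\Big[\mathcal Be^{t_k\mathcal A}\cdots\mathcal Be^{t_1\mathcal A}\sum_j\pi_je_j\Big](0)=\sum_{j_1,\dots,j_k}\pi_{j_1}\Pi_{j_1j_2}\cdots\Pi_{j_{k-1}j_k}\prod_{i=1}^kH_{j_i}e^{-H_{j_i}t_i}.$$
This is the asserted law. ∎

The record depends only on $(u,\kappa,r)$. In particular, it has the law of a completely observed process with rates $(ub_*,b_*,d_*)$, a fact that can also be deduced from [13].

### C. Exact size distribution

Let $V_j=e^{-\Delta H_j}$, regarded both as a vector and as a diagonal matrix.

**Corollary 1.** *For all parameters and all $n\ge1$,*
$$P(S=n)=\frac{\big\langle V,\ \Pi\,[(1-V)\Pi]^{n-1}V\big\rangle_\pi}{\langle V,1\rangle_\pi}.\tag{4}$$
*This law is a mixture of geometric distributions. In particular, $P(S=n)$ is nonincreasing and log-convex.*

*Proof.* Given the walk, the events $T_i>\Delta$ are independent and have probabilities $V_{J_i}$. This proves (4). The self-adjoint operator $\Pi$ is positive, because
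$$\langle f,\Pi f\rangle_\pi=\frac{b_*}{\lambda\sigma d_*}\sum_j\mu_j(j+u)(d_*f_j+b_*f_{j+1})^2 .$$
Hence $Q=\Pi^{1/2}(1-V)\Pi^{1/2}$ satisfies $0\le Q\le1$. The numerator of (4) equals $\langle\Pi^{1/2}V,Q^{n-1}\Pi^{1/2}V\rangle_\pi$. Since $S$ is finite by recurrence, the spectral theorem gives a probability measure $\nu$ on $[0,\|Q\|]$ such that
$$P(S>n)=\int z^n\,\nu(\mathrm dz).\tag{5}$$
∎

## III. Binned avalanches on all scales

### A. Size distribution

The bin enters through
$$\Delta_0=\min(\Delta,\Delta_*),\qquad h=\kappa\Delta_0^2\le1,\qquad \beta=\frac{u\langle\mathrm{ISI}\rangle}{\Delta_0},\qquad \varepsilon=e^{-ub_*\Delta}.$$
Note that $n_*=1/(\beta^2h)$. Fix $M\ge1$ and assume
$$u\le M,\qquad\beta\le M.\tag{6}$$
The second condition says that $n_*\ge M^{-2}$ and $\Delta\ge u\langle\mathrm{ISI}\rangle/M$. Unless stated otherwise, the positive constants $c,C$ and those implied by $\lesssim$ and $\asymp$ depend only on $M$.

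For $n\ge1$ define
$$\ell=1+\log\min(n,1/h),\qquad y=1+\sqrt{h\min(n,n_*)},\qquad I=\int_\ell^{\ell+y}x^{-u}\,\mathrm dx,$$
$$\Phi(n)=\min\Big\{1,\ \frac{e^{-(1+\beta)\ell}}{\varepsilon I}\Big\}.\tag{7}$$
These quantities are constant for large $n$. Their final values carry the subscript $\infty$, so that $\ell_\infty=1+\log(1/h)$ and $y_\infty=1+1/\beta$. Finally, let
$$W=e^{-\beta\ell_\infty}\,y_\infty(\ell_\infty+y_\infty)^u,\qquad n_c=\frac{W}{\varepsilon\Phi_\infty}.$$
Since $I\ge y(\ell+y)^{-u}$, one always has $n_c\gtrsim n_*$.

**Theorem 2.** *Under (6), for every $n\ge1$,*
$$c\,\Phi(n)\,e^{-Cn/n_c}\ \le\ P(S>n)\ \le\ C\,\Phi(n)\,e^{-cn/n_c}.$$

The proof is in Appendices A and B.

What does the formula contain? Suppose first that $\Delta\le\Delta_*$ and $u\le u_0<1$, and let the constants also depend on $u_0$. Then $n_c\asymp n_*$, and for $n\le n_*$ there are up to three regimes.

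| Range | Order of $P(S>n)$ |
|---|---|
| $n\le1/h$ | $n^{-1-\beta}(1+\log n)^u$ |
| $1/h\le n\le\ell_\infty^2/h$ | $h^{1+\beta}\,\ell_\infty^u\,(hn)^{-1/2}$ |
| $n\ge\ell_\infty^2/h$ | $h^{1+\beta}\,(hn)^{-(1-u)/2}$ |

In the first regime, the hidden rate hardly changes during an avalanche. This is the mixing mechanism of [9–11], and the exponent depends on the bin. In the second, the rate diffuses above a threshold created by the bin, which gives the tail exponent $1/2$ whatever the drive. Only the third has the exponent of the true avalanches.

For fixed $u>1$, the third regime is replaced by a plateau. For $\Delta>\Delta_*$, the factor $\varepsilon$ in (7) describes the merging of avalanches.

### B. Durations and growth

Let
$$t_n=\frac{n}{1+\log n+\sqrt{hn}} .$$

**Theorem 3.** *Assume (6), $u\ge1/M$ and $\Delta\le\Delta_*$. Then, for $1\le n\le cn_*$,*
$$\mathbb E[T_1+\dots+T_n\mid S>n]\asymp\Delta\,t_n,\qquad P\big(L>\Delta(1+t_n)\big)\asymp\Phi(n).$$

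The proof is in Appendix C. Inverting $t=t_n$ gives the growth law
$$n\asymp t\log(2+t)+ht^2.\tag{8}$$
Growth is linear up to a logarithm in the first two regimes. The branching exponent 2 appears only in the third.

### C. Which time bins are correct?

Let $S^{\rm true}$ be the number of recorded spikes in a true avalanche, conditioned to be positive.

**Theorem 4.** *Consider any sequence of parameters $(\gamma,b,d,\alpha,\Delta)$ with $u\le u_0<1$ and $n_*\to\infty$. All constants below are uniform along the sequence.*

*(a) For $1\le n\le cn_*$, one has $P(S^{\rm true}>n)\asymp n^{-(1-u)/2}$.*

*(b) There is a $c>0$ such that $P(S>n)\asymp P(S^{\rm true}>n)$ for $1\le n\le cn_*$ if and only if*
$$\Delta_*\ \lesssim\ \Delta\ \lesssim\ \Delta_*/u .\tag{9}$$

*(c) Under (9), the same agreement holds for avalanches defined as runs of occupied bins on a fixed grid of width $\Delta$.*

Condition (6) is not assumed here. The proof is in Appendix D. The exponent in (a) is known [8], and it is rederived there to obtain uniformity in $\alpha$.

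## IV. Relation to experimental data

### A. Measuring the correct bin

Let $m(t)$ be the recorded firing rate at time $t$ after a recorded spike. Equation (2) gives $m'=u\kappa-rm$, with $m(0^+)=(u+1)\kappa/r$. Hence
$$m(t)=\lambda+\frac\kappa r\,e^{-rt},\qquad \Delta_*=|m'(0^+)|^{-1/2}=\sqrt{\frac{u\,\langle\mathrm{ISI}\rangle}{r}} .$$
Apart from the factor $\sqrt u$, the smallest correct bin is the geometric mean of the mean interval and the correlation time.

Under the hypotheses of Theorem 4, the existing prescriptions compare as follows.

1. Since $\langle\mathrm{ISI}\rangle=\Delta_*/(u\sqrt{n_*})$, the mean interval is correct exactly when $u\sqrt{n_*}$ stays bounded. At fixed drive it fails as criticality is approached.
2. The particle lifetime $1/d$ is correct exactly when $\alpha$ stays bounded away from zero. Subsampling has to be compensated by a factor $\alpha^{-1/2}$ in the bin.
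3. A consistent fit of the completely observed model, as proposed in [6], returns the lifetime $1/d_*\asymp\Delta_*$. This fitted bin is correct at every sampling probability, even though the fitted degree of criticality is $r/\sigma$ instead of $r/(b+d)$.

As an indication of scale, the *in vitro* example in [6], with $r/s=0.01953$ and $\gamma/s=0.11$, has $u\approx0.22$, $n_*\approx655$ and $\Delta_*\approx5.7\,\langle\mathrm{ISI}\rangle$.

### B. Observed distributions

The experimental size distributions in [6] have a local maximum, which was tentatively attributed to the finite probe. Corollary 1 shows that attached bins and independent subsampling cannot produce such a maximum in this model.

Equation (8) suggests an interpretation of the exponent 1.3 in [3,4]. The logarithmic slope of $t\log t$ is $1+1/\log t$, which is about 1.3 at $t=30$. Enlarging the bin increases $h$ and exposes the quadratic term, in line with [5]. This remains an interpretation, because bounds up to constants do not determine a slope fitted over one or two decades.

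## V. Conclusion

Time binning of a pumped branching process is equivalent to killing an explicit random walk. For $u\le u_0<1$ near criticality, bins much smaller than $\Delta_*$ split true avalanches and create exponents of their own, while bins much larger than $\Delta_*/u$ merge them. In between, the true size tail is recovered up to constant factors at any sampling probability.

The model has no spatial structure, and its spikes are sampled independently. Whether (9) persists on networks, or under the structured subsampling discussed in [6], remains open.

## Appendix A: Estimates for the hidden walk

Assume (6), and put $X_i=\Delta_0H_{J_i}$. This walk lives on the sites $x_j=x_0+\delta j$, where $x_0=ub_*\Delta_0$ and $\delta=\sigma\Delta_0$. Call step $i$ *marked* if $T_i>\Delta$. Given the walk, the marks are independent, with probabilities
$$V(x)=e^{-\omega x},\qquad\omega=\Delta/\Delta_0\ge1 .$$
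One has $V(x_0)=\varepsilon$. If $\omega>1$ then $h=1$, and if $\omega=1$ then $\varepsilon\asymp1$.

Since $r\le M\sqrt\kappa$, the rates $b_*,d_*,\sigma$ are all of order $\sqrt\kappa$. Thus $\delta\asymp\sqrt h$ and $x_0\lesssim\delta$. From (1), $b_*^2/\sigma^2\le p_j^+\le b_*/\sigma$ and $p_j^-\le d_*/\sigma$. Together with a direct calculation of the drift, this gives
$$p_j^+\asymp1,\qquad p_j^++p_{j+1}^-\le1,\qquad \mathbb E_x[X_1-x]=h\Big(\frac ux-\beta\Big).\tag{A1}$$

Uniformly in $0<u\le M$, one has $\pi_j/\pi_0\asymp(j+1)^u\theta^j$. A suitable multiple $w$ of $\pi$ therefore satisfies
$$w(x)\asymp\delta\,(x+\delta)^u e^{-\beta'x},\qquad\beta'=\delta^{-1}\log(1/\theta).\tag{A2}$$
If $\sinh a=\beta\sqrt h/2$, then $\beta'=2a\beta/\sinh2a$. Hence $\beta'\asymp\beta$ and $0\le\beta-\beta'\lesssim h$. As $h\ell\le1$, it follows that $e^{-\beta'\ell}\asymp e^{-\beta\ell}$. Summing (A2) also gives
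$$Z:=\sum_xw(x)V(x)\asymp\varepsilon .$$

Let $n_1=\lceil9y_\infty^2/h\rceil$, so that $n_*\le n_1\lesssim n_*$. Let $O_n=\max_{i\le n}|X_i-X_0|$.

**Lemma.** *For every site $x$, every $t>0$ and $1\le n\le2n_1$,*
$$P_x(O_n\ge t)\le Ce^{-ct^2/(hn)}.\tag{A3}$$

*Proof.* Let $Y$ be the largest absolute value, up to time $n$, of the martingale part of $X-X_0$. Its increments are bounded by $2\delta$, so the Azuma–Hoeffding inequality gives a bound of the form (A3) for $Y$.

By (A1), the accumulated downward drift is at most $\beta hn\lesssim\sqrt{hn}$. Above the level $x+\sqrt{hn}$, the upward drift per step is at most $u\sqrt{h/n}$. Decomposing at the last visit below this level gives $O_n\le2Y+C\sqrt{hn}$. ∎

## Appendix B: Proof of Theorem 2

Let $P_w=\sum_xw(x)P_x$, and let $\zeta\ge0$ be the first marked step. Let $F_n(x)$ be the probability under $P_x$ that steps $1,\dots,n$ are unmarked. Time reversal gives
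$$a_n:=Z\,P(S>n)=\sum_xw(x)V(x)F_n(x)=P_w(\zeta=n).\tag{B1}$$
The first two steps prove $a_n\asymp\varepsilon\Phi(n)$ for $n\le n_1$. This suffices in that range, since $n_c\gtrsim n_1$.

### 1. Sizes $n\le8/h$

If $\omega>1$, then $n\le8$ and $\Phi(n)\asymp1$. The upper bound is $a_n\le Z$. The lower bound follows by letting the walk climb from $x_0$ for $n$ steps, since $V(x_j)\le e^{-2}$ for $j\ge1$.

Let $\omega=1$. Then $e^\ell\asymp n$ and $I\asymp\ell^{-u}$. Using $e^{-z}\lesssim z^{-M-3}$ and (A3),
$$F_n(x)\le\mathbb E_x\exp\big(-ne^{-x-O_n}\big)\lesssim e^{-(M+3)(\ell-x)_+}.\tag{B2}$$
Consequently,
$$w(x)V(x)F_n(x)\lesssim\delta\,\ell^ue^{-(1+\beta)\ell}\,e^{-|x-\ell|/2}.\tag{B3}$$
Summation gives the upper bound. Both (B2) and (B3) extend to all $n$, because $F_n$ decreases in $n$ and $\ell$ is constant for $n\ge1/h$.

For the lower bound, choose a constant $C_1\ge2\delta$ such that $P_x(O_n\le C_1)\ge1/2$. Start from $x\in[\ell+C_1,\ell+2C_1]$. On this event every step is marked with probability at most $e^{-\ell}$, so $F_n(x)\gtrsim1$. Summing over these sites gives $a_n\gtrsim\ell^ue^{-(1+\beta)\ell}$.

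### 2. Sizes $8/h<n\le n_1$

Now $e^{-\ell}\asymp h$, $y\asymp\sqrt{hn}$ and $\beta y\lesssim1$. Let $x_-$ be the first site at or above $\ell$, and let $x_+$ be the first site at or above $x_-+Ky$. The constant $K$ is chosen large, in particular so that $P_x(O_n\le Ky/2)\ge1/2$ for all $x$.

Let $\tau$ be the hitting time of $\{x\le x_-\}$. Define
$$R(x)=\sum_{x_-\le z<x}\frac1{w(z)p^+(z)},\qquad R=R(x_+),\qquad g(x)=\min\{1,R(x)/R\}.$$
Then $g(x)$ is the probability of reaching $[x_+,\infty)$ before time $\tau$. By (A2),
$$R\asymp e^{(1+\beta)\ell}I,\qquad g(x)\lesssim\frac{(x-x_-)\,\ell^{-u}}I,\qquad\sum_{x>x_-}wVg\lesssim\frac1R.\tag{B4}$$
The middle estimate is two-sided when $x-x_-\lesssim1$. It remains to show that $a_n\asymp\min(\varepsilon,1/R)$.

The Green function of the walk killed on leaving $(x_-,x_+)$ is
$$G(x,z)=w(z)\,R\,g(x\wedge z)\,[1-g(x\vee z)]\le g(x)\,w(z)\,R\,[1-g(z)].\tag{B5}$$
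For $z\le z'$ in this interval, $w(z)\lesssim w(z')$. Therefore $\sum_zw(z)R[1-g(z)]\lesssim(y/\delta)^2\lesssim n$, and the mean exit time is at most $Cng(x)$. It follows that
$$\mathbb E_x[\min(\tau,n+1)]\lesssim n\,g(x)\qquad(x>x_-).\tag{B6}$$

*Upper bound.* Since $a_n$ is nonincreasing, (B1) gives $\frac n2a_n\le P_w(n/2\le\zeta\le n)$. Three cases cover this event.

- **$X_0\le x_-$.** The contribution is at most $\sum_{x\le x_-}w(x)F_{\lceil1/h\rceil}(x)\lesssim\ell^ue^{-\beta\ell}$. This follows from (B2) if $\omega=1$, and directly from (A2) if $\omega>1$. Since $\ell^uI\le y\lesssim hn$, it is at most $Cn/R$.
- **$1\le\tau\le n$.** By time reversal, the contribution is at most $w(x_-)p^+(x_-)\,\mathbb E_{x_-+\delta}[\min(\tau,n)]$. By (B6) this is at most $Cn/R$.
- **$\zeta\le n$ and $\zeta<\tau$.** By time reversal, the contribution is at most $\sum_{x>x_-}w(x)V(x)\,\mathbb E_x[\min(\tau,n+1)]$. By (B4) and (B6) this is at most $Cn/R$.

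Thus $a_n\lesssim1/R$. Also $a_n\le Z\lesssim\varepsilon$.

*Lower bound.* A walk started at $x\ge x_+$ stays above $\ell+y$ for $n$ steps with probability at least $1/2$. Since $ne^{-\ell-y}\lesssim y^2e^{-y}\lesssim1$,
$$F_n(x)\gtrsim1\qquad(x\ge x_+).\tag{B7}$$

Now start from $x\in(x_-,x_+)$ and condition on reaching $x_+$ before $x_-$. By (B5), the expected number of visits to $z$ is $G(x,z)g(z)/g(x)\le Rw(z)g(z)$. By (B4), the expected value of $\sum_iV(X_i)$ along this path is bounded. On these sites $1-V\ge e^{-2V}$, so Jensen's inequality shows that the path is unmarked with conditional probability at least $c$.

Hence the walk reaches $x_+$ unmarked with probability at least $cg(x)$, and (B7) gives $F_n(x)\gtrsim g(x)$. If $\omega=1$, summing over $x_-<x\le x_-+M+2$ gives $a_n\gtrsim1/R$.

If $\omega>1$, split the walk started at $x_0$ into independent excursions from $x_0$. An excursion can climb to $x_-+\delta$ in boundedly many steps. It therefore reaches $x_+$ unmarked with probability at least $c/R$. Its expected number of marks is $Z/w(x_0)\lesssim\varepsilon$. So the walk reaches $x_+$ before its first mark with probability at least $c/(1+\varepsilon R)$. By (B7),
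$$a_n\ge w(x_0)\,\varepsilon\,F_n(x_0)\gtrsim\min(\varepsilon,1/R).$$

### 3. Sizes $n>n_1$

Keep the notation of Step 2 with $n=n_1$, and put $A=\varepsilon\Phi_\infty$. Then
$$a_{n_1}\asymp A\asymp\min(\varepsilon,1/R),\qquad n_c=W/A,\qquad w([x_\pm,\infty))\asymp W .$$

Let $\mathcal D(f)=\langle f,(1-\Pi)f\rangle_w=\sum_xw(x)p^+(x)[f(x+\delta)-f(x)]^2$. The key estimate is
$$\sum_xwf^2\lesssim n_c\Big(\mathcal D(f)+\sum_xwVf^2\Big).\tag{B8}$$

To prove it, take $z=x_0$ if $\omega>1$. If $\omega=1$, let $z$ minimize $|f|$ on $[x_-,x_-+1]$, an interval on which $\sum wV\gtrsim1/R$. In both cases
$$f(z)^2\lesssim A^{-1}\sum_x wVf^2,\qquad w([z,\infty))\lesssim W.$$
Sites below $z$ occur only for $\omega=1$. There $V\gtrsim h\gtrsim1/n_c$, so their contribution satisfies (B8).

For the sites above $z$, the discrete Hardy inequality [16] states that
$$\sum_{x>z}w(x)[f(x)-f(z)]^2\le4\,\mathcal D(f)\,\sup_{x>z}\ \sum_{z\le z'<x\le z''}\frac{w(z'')}{w(z')p^+(z')} .$$
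Terms with $z'<x_+$ contribute at most $CWR\lesssim n_c$ to the double sum. For $z'\ge x_+$, the summand is at most $C[1+(z''-z')/y]^ue^{-c(z''-z')/y}$. These terms contribute at most $C(y/\delta)^2\lesssim n_c$. This proves (B8).

For a unit vector $f$, put $\tilde f=\Pi^{1/2}f$. Since $0\le\Pi\le1$,
$$1-\langle f,Qf\rangle_w\ \ge\ \mathcal D(\tilde f)+\sum_xwV\tilde f^2\ \ge\ \frac c{n_c}\|\tilde f\|_w^2\ \ge\ \frac c{n_c}\langle f,Qf\rangle_w .$$
Hence $\|Q\|\le(1+c/n_c)^{-1}$. By (5), $a_n\lesssim Ae^{-cn/n_c}$.

For the lower bound, use (5) to write $a_{n_1+k}/a_{n_1}=\int z^k\tilde\nu(\mathrm dz)$, where $\tilde\nu$ is a probability measure. By (B1) and (B7),
$$\int\frac z{1-z}\,\tilde\nu(\mathrm dz)=\frac{P_w(\zeta>n_1)}{a_{n_1}}\gtrsim\frac WA=n_c .$$
The integrand is at most $Cn_c$, by the bound on $\|Q\|$. It is therefore at least $cn_c$ on a set of $\tilde\nu$-measure at least $c$. On that set $z\ge e^{-C/n_c}$, which gives $a_n\gtrsim Ae^{-Cn/n_c}$. ∎

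## Appendix C: Proof of Theorem 3

Here $\omega=1$ and $T_i/\Delta=\xi_i/X_i$. Let $D_n=\sum_{i=1}^n\min(\xi_i/X_i,1)$, so that $L=\Delta(1+D_{S-1})$. For $n\le n_*$ one has $t_n\asymp n/(\ell+y)$. It is first shown that, for such $n$ and every integer $k\ge1$,
$$P(D_n\ge ct_n\mid S>n)\ge c,\qquad \mathbb E[D_{2n}^k\mid S>n]\le C_k\,t_n^k.\tag{C1}$$

*Lower bound.* The lower bounds in Steps 1 and 2 of Appendix B use only paths with $X_i\lesssim\ell+y$ for $i\le n$. Such paths therefore have conditional probability at least $c$. Given one of them and the absence of marks, the variables $\xi_i/X_i$ are independent exponentials conditioned to be at most 1. Each exceeds $c/(\ell+y)$ with probability at least $1/2$. At least a quarter of them do so with probability at least $1/3$.

*Upper bound.* By (A1), the walk started at $x$ can be constructed as an increasing function of independent uniform variables. The event $S>n$ is increasing in these variables and in the $-\xi_i$, while $D_{2n}$ is decreasing. By Harris' inequality [17], an increasing and a decreasing function of independent variables are negatively correlated. Thus
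$$\mathbb E_x[D_{2n}^k\mid S>n]\le\mathbb E_x[D_{2n}^k].$$

The drift identity (A1) and the bound (A3) give
$$u\sum_{i=1}^{2n}\mathbb E_x[1/X_i]=h^{-1}\,\mathbb E_x[X_{2n+1}-X_1]+2\beta n\lesssim\sqrt{n/h}.$$
Together with $D_{2n}\le2n$, this yields $\sup_x\mathbb E_xD_{2n}\lesssim n/y$. Expanding the $k$th power and applying the Markov property successively gives
$$\mathbb E_xD_{2n}^k\le k!\,\big(1+\sup_z\mathbb E_zD_{2n}\big)^k\le C_k(n/y)^k .$$
This proves the claim when $y\ge\ell$.

Let $y<\ell$. If $x\ge\ell/2$, then
$$D_{2n}\le\frac4\ell\sum_{i\le2n}\xi_i+D_{2n}\mathbf 1\{O_{2n}>\ell/4\}.$$
By (A3), the last event has probability at most $C_k(y/\ell)^{2k}$. The Cauchy–Schwarz inequality then gives $\mathbb E_xD_{2n}^k\le C_k(n/\ell)^k$.

For the remaining starting points, use (B3) and $a_n\gtrsim\ell^{u-1}e^{-(1+\beta)\ell}$. They give $P(X_0<\ell/2\mid S>n)\lesssim\ell e^{-\ell/4}\le C_k\ell^{-k}$. Since $D_{2n}\le2n$, this completes (C1), and the first assertion of the theorem follows.

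*Duration tail.* For $m\le n\le n_*$, the definitions give
$$t_m/t_n\lesssim(m/n)^{1/2},\qquad\Phi(m)/\Phi(n)\lesssim(n/m)^{M+2}.$$
Decompose according to $m<S\le2m$, where $m\le n$ is a power of two. Markov's inequality and (C1), with $k\ge2M+6$, give
$$P(D_{S-1}>t_n)\lesssim\Phi(n)+\sum_m\Phi(m)\,(t_m/t_n)^k\lesssim\Phi(n).$$
For the reverse inequality, choose a constant integer $K'$ with $ct_{K'n}>t_n$. The first bound in (C1), applied at $K'n\le n_*$, gives $P(D_{S-1}>t_n)\gtrsim\Phi(K'n)\gtrsim\Phi(n)$. ∎

## Appendix D: Proof of Theorem 4

One may assume $n_*\ge1$, which implies $b\asymp d$. For any positive integer variable $S'$,
$$\mathbb E\min(S',n)\asymp n^{(1+u)/2}\ \ (n\le n_*)\quad\Longrightarrow\quad P(S'>n)\asymp n^{-(1-u)/2}\ \ (n\le cn_*).\tag{D1}$$
The upper bound is immediate. The lower bound follows from $\mathbb E\min(S',Kn)\le\mathbb E\min(S',n)+KnP(S'>n)$, with $K$ a large constant.

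*(a)* Record spikes with probability $\alpha'=\alpha/n$, where $1\le n\le n_*$. Let $\kappa',\sigma',b'$ be the corresponding values of $\kappa,\sigma,b_*$. Then $\kappa'\ge r^2$, so $\sigma'\asymp b'\asymp\sqrt{\kappa'}$. Moreover $b'\le b$.

Start from an empty system. Let $U(t)$ be the probability that $N(t)=0$ and nothing has been recorded by time $t$. Let $\chi(\alpha')$ be the probability that a true avalanche contains a recorded spike. Counting the idle periods before the first recorded spike gives
$$\gamma\int_0^\infty U(t)\,\mathrm dt=\frac1{\chi(\alpha')}.$$

Let $f(t)$ be the probability that the family of one particle is extinct by time $t$ with no recorded birth. It satisfies $f'=d-(b+d)f+b(1-\alpha')f^2$, with $f(0)=0$. Poisson immigration gives
$$U(t)=\exp\Big(-\gamma\int_0^t[1-(1-\alpha')f]\Big).$$
Substituting $b[1-(1-\alpha')f]=\varphi'/\varphi$ yields $\varphi''+r\varphi'=\kappa'\varphi$, with $\varphi(0)=1$ and $\varphi'(0)=b$. Thus $U=\varphi^{-u}$, where
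$$\varphi(t)=e^{b't}\Big[1+(b-b')\frac{1-e^{-\sigma't}}{\sigma'}\Big]\asymp e^{b't}\big[1+b\min(t,1/\sigma')\big].$$

The range $t>1/\sigma'$ contributes an amount of order $(b/\sigma')^{1-u}$ to $\gamma\int U$. The remaining range contributes at most $Cu/(1-u)$ times as much. Hence $\chi(\alpha')\asymp\alpha'^{\,(1-u)/2}$, and
$$\frac1n\,\mathbb E\min(S^{\rm true},n)\asymp\mathbb E\big[1-(1-1/n)^{S^{\rm true}}\big]=\frac{\chi(\alpha/n)}{\chi(\alpha)}\asymp n^{-(1-u)/2}.$$
Now apply (D1).

*(b)* Under (9), the quantities $h,\varepsilon,\ell$ are of order one and $\beta\to0$. Theorem 2 gives $P(S>n)\asymp n^{-(1-u)/2}$ for $n\le n_*$, which agrees with (a).

If (9) fails, one of the following holds along a subsequence.

- **$u\Delta/\Delta_*\to\infty$.** Then $\varepsilon\to0$, $\beta\to0$ and eventually $h=1$. For every fixed $n$, Theorem 2 gives $\liminf P(S>n)\ge c$, with $c$ independent of $n$.
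- **$h\to0$ with $\beta$ bounded.** For every fixed $n$, Theorem 2 gives $\limsup P(S>n)\le C(1+\log n)/n$.
- **$\beta\to\infty$.** Then eventually $\Delta<\Delta_*$. Given $T_0>\Delta$, the weights of $J_0$ are comparable to $(j+1)^u(\theta e^{-\delta})^j$, an estimate that needs only $r\lesssim\sqrt\kappa$. Hence $P(S>1)\le\mathbb E[X_0+\delta\mid T_0>\Delta]\lesssim\delta/(1-\theta)\asymp1/\beta\to0$.

Each case is incompatible with a uniform comparison to $n^{-(1-u)/2}$.

*(c)* Spikes at most $\Delta$ apart lie in the same or adjacent grid bins, and spikes in the same or adjacent bins are less than $2\Delta$ apart. The grid partition therefore lies between the partitions made by attached bins of lengths $\Delta$ and $2\Delta$.

Merging avalanches can only decrease their number per unit time. Since $\min(\cdot,n)$ is subadditive, it can also only decrease the product of this rate with $\mathbb E\min(S,n)$. Under (9), both attached-bin partitions have rate of order $\lambda\pi_0$. By the proof of (b), both have $\mathbb E\min(S,n)\asymp n^{(1+u)/2}$ for $n\le n_*$. The same two estimates therefore hold for the grid partition, and (D1) completes the proof. ∎

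## References

[1] J. M. Beggs and D. Plenz, J. Neurosci. **23**, 11167 (2003).

[2] V. Priesemann, M. H. J. Munk, and M. Wibral, BMC Neurosci. **10**, 40 (2009).

[3] A. J. Fontenele et al., Phys. Rev. Lett. **122**, 208101 (2019).

[4] T. T. A. Carvalho et al., *Subsampled directed-percolation models explain scaling relations experimentally observed in the brain*, arXiv:2007.13813.

[5] E. Capek et al., Nat. Commun. **14**, 2555 (2023).

[6] J. Pausch, *From neuronal spikes to avalanches – effects and circumvention of time binning*, arXiv:2109.10292.

[7] A. M. Zubkov, Theory Probab. Appl. **17**, 174 (1972).

[8] S. di Santo, P. Villegas, R. Burioni, and M. A. Muñoz, Phys. Rev. E **95**, 032115 (2017).

[9] J. Touboul and A. Destexhe, *Power-law statistics and universal scaling in the absence of criticality*, arXiv:1503.08033.

[10] V. Priesemann and O. Shriki, PLoS Comput. Biol. **14**, e1006081 (2018).

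[11] M. Morrell, I. Nemenman, and A. J. Sederberg, *Neural criticality from effective latent variables*, arXiv:2301.00759.

[12] D. Notarmuzi, C. Castellano, A. Flammini, D. Mazzilli, and F. Radicchi, *Percolation theory of self-exciting temporal processes*, arXiv:2102.02897.

[13] P. Clifford and G. Wei, Ann. Appl. Probab. **3**, 863 (1993).

[14] V. Leijdekker and P. Spreij, Probab. Eng. Inf. Sci. **25**, 393 (2011).

[15] S. Karlin and J. McGregor, J. Math. Mech. **7**, 643 (1958).

[16] L. Miclo, Markov Process. Related Fields **5**, 319 (1999).

[17] T. E. Harris, Proc. Cambridge Philos. Soc. **56**, 13 (1960).
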